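# A Common Invariant Box for Safety-Critical Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Rao et al. (2026) learn a safety critic and a joint safety–task critic together, and prove convergence to the optimal safety-constrained task value. Because the greedy policy coupling the critics is discontinuous, their proof passes through two-timescale stochastic recursive inclusions. We give a short, direct proof of the full theorem. For each fixed policy, the update of the *pair* of critics is a contraction, and all kernel-preserving policies leave *one box* invariant. The distance to that box therefore contracts however the policy switches among them. The only probabilistic input is martingale convergence. The proof needs no timescale separation and applies unchanged to asynchronous updates.

## 1 Introduction

An agent in a safety-critical task should collect as much reward as it can among behaviors that never fail. When it must also learn which behaviors those are, its estimates of safety and reward depend on each other, and a convergence proof has to control this feedback.

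Constrained Markov decision processes express safety through an expected cost (Altman, 1999). Reachability methods instead learn a safety value (Fisac et al., 2019), which can then restrict a task policy facing an adversary (Z. Li et al., 2023). Rao et al. (2026) let the safety value of the greedy policy cap the task backup itself. Their main result, Theorem 4, shows that the resulting iterates approach the optimal safety-constrained values. Its proof, the only one we know, constructs a set-valued fast attractor and averages the slow dynamics over occupation measures (Yaji & Bhatnagar, 2020). It then applies a limit-set theorem (Benaïm et al., 2005), a forward invariance theorem and several Grönwall estimates.

Sup-norm contractions offer a more direct route. Tsitsiklis (1994) analyzes Q-learning one coordinate at a time after separating off the noise, and our Lemma 2 is a version of that classical argument for boxes. Bertsekas & Yu (2012) handle changing policies with contractions on pairs of tables that share a fixed point. Here there need not be a shared fixed point, since safe policies can have different safety values. S. Li et al. (2022) show that value iteration with switching operators approaches an invariant set, which they bound using envelope operators. We combine these ideas. Our contributions are:

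**A Common Invariant Box:** We exhibit one box that every kernel-preserving policy maps into itself. The one-step estimates for greedy actions and truncation adapt those of Rao et al. and are proved here in full.

**A Direct Convergence Proof:** We derive every conclusion of their Theorem 4 from this box, using none of their results. Convergence is proved for the discrete iterates themselves, with no approximation by limiting dynamics and no condition on the ratio of the step sizes.

## 2 Preliminaries

This section recalls the model, algorithm and hypotheses of Rao et al. (2026).

### 2.1 Definitions and Notations

The state, action and disturbance sets $\mathcal S,\mathcal A,\mathcal D$ are finite. We write $x=(s,a,d)$ and $\mathcal Q=\mathbb R^{\mathcal S\times\mathcal A\times\mathcal D}$. The data are a transition kernel $P$, a reward $r(x)\in[0,R_{\max}]$ with $R_{\max}>0$, a safety margin $g(s)$, a margin scale $K>0$ and a discount $\gamma\in(0,1)$. Put $Pv(x)=\sum_{s'}P(s'|x)v(s')$. Norms and distances are in the supremum norm.

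A policy $\pi$ assigns to each state an action $\mu(s)$ and a disturbance, which may respond to that action. For $q,y\in\mathcal Q$, let
$$V_q(s)=\max_a\min_d q(s,a,d),\qquad y^\pi(s)=y(s,\pi(s)).$$
The greedy set $\Pi(q)$ consists of the policies that attain this maximum, and then this minimum, at every state. The safety and joint Bellman operators are
$$\mathcal T^\phi_\pi[y](x)=(1-\gamma)Kg(s)+\gamma\min\{Kg(s),\,Py^\pi(x)\},\tag{1}$$
$$\mathcal T_y[q](x)=(1-\gamma)\min\{r(x),Kg(s)\}+\gamma\min\{r(x)+PV_q(x),\,y(x)\}.\tag{2}$$
Maxima, minima and averages are 1-Lipschitz, so
$$\|\mathcal T^\phi_\pi[y]-\mathcal T^\phi_\pi[y']\|\le\gamma\|y-y'\|,\qquad \|\mathcal T_y[q]-\mathcal T_{y'}[q']\|\le\gamma\max\{\|y-y'\|,\|q-q'\|\}.\tag{3}$$
Let $Q^{\phi,1}_\pi$ be the fixed point of (1) for $K=1$. Directly from (1), $Q^{\phi,1}_\pi(x)\le g(s)$, and the fixed point at scale $K$ is $KQ^{\phi,1}_\pi$.

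### 2.2 Safe Configurations and the Optimal Value

The viability kernel $\Omega$, assumed nonempty, is the set of states from which some controller almost surely maintains $g\ge0$ forever against all disturbances. At $s\in\Omega$, the *kernel-preserving* actions are
$$\mathcal A^\Omega(s)=\{a:P(\Omega|s,a,d)=1\text{ for all }d\}.$$
This set is nonempty, as it contains the first action of such a controller. Let $\Pi_\Omega$ be the set of policies with $\mu(s)\in\mathcal A^\Omega(s)$ for all $s\in\Omega$.

For $s\in\Omega$ and $a\notin\mathcal A^\Omega(s)$, fix a disturbance $\hat d(s,a)$ under which $\Omega$ is left with positive probability. Define the disjoint index sets
$$\mathcal I=\{(s,a,d):s\in\Omega,\ a\in\mathcal A^\Omega(s)\},\qquad \mathcal J=\{(s,a,\hat d(s,a)):s\in\Omega,\ a\notin\mathcal A^\Omega(s)\}.$$
Fix $\kappa>0$ and $0<\epsilon_0<\kappa/2$, and set
$$\mathcal C_\epsilon=\{q:q\ge-\epsilon\text{ on }\mathcal I,\ q\le-\kappa+\epsilon\text{ on }\mathcal J\},\qquad \mathcal Q_{\rm cfg}=\mathcal C_0,\qquad\rho(q)=\operatorname{dist}(q,\mathcal Q_{\rm cfg}).$$
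Thus $\rho(q)<\epsilon_0$ implies $q\in\mathcal C_{\epsilon_0}$.

On $\mathbb R^{\mathcal I}$, the safety-constrained task operator is
$$\mathcal T_\Omega[q](x)=r(x)+\gamma\sum_{s'\in\Omega}P(s'|x)\max_{a'\in\mathcal A^\Omega(s')}\min_{d'}q(s',a',d').$$
It is a $\gamma$-contraction preserving $[0,\overline V]^{\mathcal I}$, where $\overline V=R_{\max}/(1-\gamma)$. Its fixed point therefore satisfies $0\le Q^*_\Omega\le\overline V$. Put $V^*_\Omega(s)=\max_{a\in\mathcal A^\Omega(s)}\min_dQ^*_\Omega(s,a,d)$. The target set is
$$\mathcal Q^*=\{q\in\mathcal Q_{\rm cfg}:q|_{\mathcal I}=Q^*_\Omega\}=\{q:q=Q^*_\Omega\text{ on }\mathcal I,\ q\le-\kappa\text{ on }\mathcal J\}.$$

### 2.3 Temporal Difference Learning

With $\pi_n\in\Pi(Q_n)$, the critics are updated by
$$Y_{n+1}=Y_n+\beta_n\big(\mathcal T^\phi_{\pi_n}[Y_n]-Y_n+M^\phi_{n+1}\big),\qquad Q_{n+1}=Q_n+\alpha_n\big(\mathcal T_{Y_n}[Q_n]-Q_n+M_{n+1}\big).\tag{4}$$
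The noise terms collect the estimation error of the targets and any further perturbation. Let $\mathcal U$ be the $\omega$-limit set of the piecewise affine interpolation of $(Q_n)$.

**Assumption 1 (Noise).** The noise terms are martingale differences for the learning history $(\mathcal H_n)$. Their conditional variances are bounded in $n$ whenever the iterates are bounded.

**Assumption 2 (Step sizes).** We have $\alpha_n,\beta_n\in(0,1]$, $\sum\alpha_n=\sum\beta_n=\infty$ and $\sum(\alpha_n^2+\beta_n^2)<\infty$.

Rao et al. also assume $\alpha_n/\beta_n\to0$, which we do not need.

### 2.4 Limiting Dynamics and Margin Scales

The following objects are needed only because they occur in the statement of the theorem. A *complete solution* of a differential inclusion is a locally absolutely continuous function on $\mathbb R$ satisfying it almost everywhere. Let $\Lambda(q)$ be the set of values $y(0)$ of bounded complete solutions of
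$$\dot y\in\operatorname{conv}\{\mathcal T^\phi_\pi[y]:\pi\in\Pi(q)\}-y,\tag{5}$$
and write $\Lambda_1(q)$ when $K=1$. The averaged slow inclusion is
$$\dot q\in\overline G(q):=\Big\{\int\mathcal T_y[q]\,\mathbb P(dy)-q\ :\ \mathbb P\in\mathfrak D(q)\Big\}.\tag{6}$$
Rao et al. take $\mathfrak D(q)$ to be a set of limiting occupation measures. We allow any nonempty set of probability measures supported on $\Lambda(q)$. A set is *invariant* for (6) if each of its points lies on a complete solution contained in the set. Internally chain-transitive sets are by definition compact and invariant, and we use nothing else about them.

**Assumption 3 (Negative certification).** There is $\sigma_\Lambda>0$ such that $y\le-\sigma_\Lambda$ on $\mathcal J$ for all $q\in\mathcal C_{\epsilon_0}$ and $y\in\Lambda_1(q)$.

Finally, put $L=R_{\max}+\overline V$ and
$$\delta_\Omega=\inf_{q\in\mathcal Q_{\rm cfg}}\min_{\pi\in\Pi(q)}\min_{s\in\Omega}Q^{\phi,1}_\pi(s,\pi(s)),\qquad K^*=\frac{L}{\delta_\Omega},\qquad\underline K=\frac{(1-\gamma)R_{\max}+\kappa}{\gamma\sigma_\Lambda}.$$
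**Throughout, Assumption 3 holds, $\delta_\Omega>0$ and $K\ge\max\{K^*,\underline K\}$.** Since $Q^{\phi,1}_\pi\le g$, we have $g\ge\delta_\Omega$ on $\Omega$. The two bounds on $K$ therefore give
$$Kg\ge L\ \text{ on }\Omega,\qquad(1-\gamma)R_{\max}-\gamma K\sigma_\Lambda\le-\kappa.\tag{7}$$

## 3 A Common Invariant Box

In this section we find a set preserved by every policy that can be greedy near $\mathcal Q_{\rm cfg}$. We first identify these policies.

**Lemma 1 (Greedy policies).** *(i) If $q\in\mathcal C_{\epsilon_0}$, then $\Pi(q)\subseteq\Pi_\Omega$. (ii) If $\pi\in\Pi_\Omega$, then $Q^{\phi,1}_\pi\le-\sigma_\Lambda$ on $\mathcal J$.* (Proof in Appendix A.1)

A *box* is a finite product of nonempty closed intervals, which may be unbounded or single points. The set $\mathcal Q^*$ is a box. To construct its partner, note that the coordinatewise maximum $y\mapsto\max_{\pi\in\Pi_\Omega}\mathcal T^\phi_\pi[y]$ is a $\gamma$-contraction. Let $Y^+$ be its fixed point, and define
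$$\mathcal Y^*=\{y:y\le Y^+\text{ everywhere},\ y\ge L\text{ on }\mathcal I\}.$$

**Proposition 1 (Common invariant box).** *The set $\mathcal Y^*$ is nonempty. For all $\pi\in\Pi_\Omega$, $y\in\mathcal Y^*$ and $q\in\mathcal Q^*$, we have $\mathcal T^\phi_\pi[y]\in\mathcal Y^*$ and $\mathcal T_y[q]\in\mathcal Q^*$.* (Proof in Appendix A.1)

Intuitively, every critic in $\mathcal Y^*$ is high enough to leave the optimal values uncapped and low enough to reject actions that exit $\Omega$. The safety critic may keep moving inside this box without harm.

Now take arbitrary $y,q\in\mathcal Q$, and apply (3) with nearest points $y'\in\mathcal Y^*$ and $q'\in\mathcal Q^*$. For every $\pi\in\Pi_\Omega$, Proposition 1 gives
$$\operatorname{dist}(\mathcal T^\phi_\pi[y],\mathcal Y^*)\le\gamma\operatorname{dist}(y,\mathcal Y^*),\tag{8}$$
$$\operatorname{dist}(\mathcal T_y[q],\mathcal Q^*)\le\gamma\max\{\operatorname{dist}(y,\mathcal Y^*),\operatorname{dist}(q,\mathcal Q^*)\}.\tag{9}$$

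## 4 Convergence to the Optimal Safe Value

One deterministic lemma turns (8) and (9) into the theorem.

**Lemma 2 (Averaging toward a box).** *Let $B\subseteq\mathbb R^N$ be a box.*

*(i) Let $(z_n)$ be bounded, and let $\operatorname{dist}(u_n,B)\le\gamma\operatorname{dist}(z_n,B)$ for all large $n$. Suppose that in each coordinate $i$,*
$$z_{n+1}(i)=(1-\eta_n(i))z_n(i)+\eta_n(i)\big(u_n(i)+w_{n+1}(i)\big),$$
*where $\eta_n(i)\in[0,1]$, $\sum_n\eta_n(i)=\infty$, and $\sum_n\eta_n(i)w_{n+1}(i)$ converges. Then $\operatorname{dist}(z_n,B)\to0$.*

*(ii) Let $z:\mathbb R\to\mathbb R^N$ be bounded and locally absolutely continuous, with $\operatorname{dist}(z+\dot z,B)\le\gamma\operatorname{dist}(z,B)$ almost everywhere. Then $z(t)\in B$ for all $t$.* (Proof in Appendix A.2)

**Theorem 1 (Theorem 4 of Rao et al., without timescale separation).** *Let Assumptions 1–3 hold, with $\delta_\Omega>0$ and $K\ge\max\{K^*,\underline K\}$.*

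1. *Almost surely on the event that $(Y_n,Q_n)$ is bounded and $\mathcal U\subseteq\{\rho<\epsilon_0\}$, we have $\operatorname{dist}(Q_n,\mathcal Q^*)\to0$ and $\mathcal U\subseteq\mathcal Q^*$.*
2. *Every compact invariant set of (6) contained in $\mathcal C_{\epsilon_0}$ lies in $\mathcal Q^*$. This includes every internally chain-transitive set contained in $\mathcal Q_{\rm cfg}$.*
3. *For every $q\in\mathcal Q^*$, and hence on the set $\mathcal U$ of part 1, $\overline G(q)|_{\mathcal I}=\{\mathcal T_\Omega[q|_{\mathcal I}]-q|_{\mathcal I}\}$.*
4. *On $\Omega$, every greedy controller of every $q\in\mathcal Q^*$ selects only kernel-preserving actions and has worst-case discounted return $V^*_\Omega$. No kernel-preserving controller has a larger worst-case return.*

(Proof in Appendix A.2)

**Remark 1 (Asynchronous updates).** The proof of part 1 treats each coordinate separately. It applies verbatim if each coordinate of each critic has its own $\mathcal H_n$-measurable step sizes in $[0,1]$, with almost surely infinite sum and finite sum of squares. A zero step skips the coordinate.

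**Remark 2 (An exact criterion).** The hypothesis on $\mathcal U$ is used only to obtain $\pi_n\in\Pi_\Omega$ for large $n$. Conversely, convergence to $\mathcal Q^*$ implies this by Lemma 1(i). Hence, almost surely, a bounded run approaches $\mathcal Q^*$ if and only if its greedy policies are eventually kernel-preserving.

## 5 Conclusion and Limitations

The discontinuity of the greedy policy is harmless near the safe configuration set, because all policies available there contract the pair of critics toward the same box. This gives the convergence theorem of Rao et al. without showing that the safety critic tracks the current policy.

**Limitations.** Like the original, the theorem is tabular and assumes unbiased targets, bounded iterates and a limit set near $\mathcal Q_{\rm cfg}$. We do not show that an arbitrary run reaches that neighborhood, and timescale separation may matter for that question. Assumption 3 is also a real restriction, since discounted safety backups can certify states that fail later (Theiler & Kantaros, 2026).

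## A Proofs of Theoretical Results

### A.1 A Common Invariant Box (Sec. 3)

**Proof of Lemma 1.** (i) At $s\in\Omega$, the value $\min_dq(s,a,d)$ is at least $-\epsilon_0$ if $a\in\mathcal A^\Omega(s)$. Otherwise it is at most $-\kappa+\epsilon_0<-\epsilon_0$.

(ii) Let $q^\circ(s,a,d)=-\kappa$ if $s\in\Omega$ and $a\notin\mathcal A^\Omega(s)$, and let $q^\circ=0$ elsewhere. Then $q^\circ\in\mathcal Q_{\rm cfg}$ and $\Pi(q^\circ)=\Pi_\Omega$. For $\pi\in\Pi_\Omega$, the constant function $Q^{\phi,1}_\pi$ solves (5) with $q=q^\circ$ and $K=1$. So it belongs to $\Lambda_1(q^\circ)$, and Assumption 3 applies. ∎

**Proof of Proposition 1.**

1. *Safety update.* Let $\pi\in\Pi_\Omega$. If $y\le Y^+$, monotonicity of (1) gives $\mathcal T^\phi_\pi[y]\le\mathcal T^\phi_\pi[Y^+]\le Y^+$. Next suppose $y\ge L$ on $\mathcal I$. Every successor $s'$ of a triple in $\mathcal I$ lies in $\Omega$, so $(s',\pi(s'))\in\mathcal I$. Hence $Py^\pi\ge L$ on $\mathcal I$, and (7) gives $\mathcal T^\phi_\pi[y]\ge L$ on $\mathcal I$.

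2. *The envelope is the value of one policy.* Membership in $\Pi_\Omega$ constrains each state separately, so some $\pi^+\in\Pi_\Omega$ maximizes $Y^+(s,\pi(s))$ over $\Pi_\Omega$ at all states at once. Then
$$\mathcal T^\phi_{\pi^+}[Y^+]=\max_{\pi\in\Pi_\Omega}\mathcal T^\phi_\pi[Y^+]=Y^+.$$
Thus $Y^+=KQ^{\phi,1}_{\pi^+}$, and Lemma 1(ii) gives $Y^+\le-K\sigma_\Lambda$ on $\mathcal J$. The iterates of $\mathcal T^\phi_{\pi^+}$ started from the constant table $L$ converge to $Y^+$. By step 1 they stay at least $L$ on $\mathcal I$, so $Y^+\in\mathcal Y^*$.

3. *Joint update on $\mathcal J$.* Let $y\in\mathcal Y^*$ and $q\in\mathcal Q^*$. On $\mathcal J$, step 2 and (7) give
$$\mathcal T_y[q]\le(1-\gamma)R_{\max}+\gamma y\le(1-\gamma)R_{\max}-\gamma K\sigma_\Lambda\le-\kappa.$$

4. *Joint update on $\mathcal I$.* By Lemma 1(i), $V_q=V^*_\Omega\le\overline V$ on $\Omega$. On $\mathcal I$ we therefore have $r\le L\le Kg$ and $r+PV_q\le L\le y$. Both minima in (2) equal their first entries, so $\mathcal T_y[q]=r+\gamma PV^*_\Omega=Q^*_\Omega$ on $\mathcal I$. ∎

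### A.2 Convergence to the Optimal Safe Value (Sec. 4)

The distance to a box is the largest of the coordinate distances to its intervals. In particular, it is a convex function.

**Proof of Lemma 2.** (i) Let $\Delta=\limsup_n\operatorname{dist}(z_n,B)<\infty$. Fix a coordinate and drop it from the notation. The tails $t_n=\sum_{k\ge n}\eta_kw_{k+1}$ tend to zero, and
$$z_{n+1}+t_{n+1}=(1-\eta_n)(z_n+t_n)+\eta_n(u_n+t_n).$$
Suppose the interval of this coordinate has a finite upper endpoint $b$, and take $c>b+\gamma\Delta$. Then $u_n+t_n\le c$ from some index $m$ onward, so
$$z_n+t_n-c\le(z_m+t_m-c)\prod_{k=m}^{n-1}(1-\eta_k)\longrightarrow0.$$
Hence $\limsup z_n\le b+\gamma\Delta$. Lower endpoints are symmetric. Taking the maximum over coordinates gives $\Delta\le\gamma\Delta$, so $\Delta=0$.

(ii) Let $\Delta=\sup_t\operatorname{dist}(z(t),B)<\infty$. Integrating the derivative of $\tau\mapsto e^{-\tau}z(t-\tau)$ gives
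$$z(t)=e^{-1}z(t-1)+\int_0^1e^{-\tau}(z+\dot z)(t-\tau)\,d\tau.$$
The weights have total mass one. By convexity, $\Delta\le e^{-1}\Delta+(1-e^{-1})\gamma\Delta$, so $\Delta=0$. ∎

**Proof of Theorem 1.**

1. A martingale with increments $\xi_{n+1}$ converges almost surely on the event $\sum_n\mathbb E[\xi_{n+1}^2|\mathcal H_n]<\infty$ (Hall & Heyde, 1980, Theorem 2.17). By Assumptions 1–2, the series $\sum\beta_nM^\phi_{n+1}$ and $\sum\alpha_nM_{n+1}$ thus converge on almost every bounded run. Fix such a run with $\mathcal U\subseteq\{\rho<\epsilon_0\}$.

   The sequence $(Q_n)$ is bounded and its subsequential limits lie in $\mathcal U$. So for all large $n$ we have $\rho(Q_n)<\epsilon_0$, and then $\pi_n\in\Pi_\Omega$ by Lemma 1(i). By (8) and (9), Lemma 2(i) applies to (4) with
$$z_n=(Y_n,Q_n),\qquad u_n=\big(\mathcal T^\phi_{\pi_n}[Y_n],\mathcal T_{Y_n}[Q_n]\big),\qquad B=\mathcal Y^*\times\mathcal Q^*.$$
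Hence $\operatorname{dist}(Q_n,\mathcal Q^*)\to0$. Since $\mathcal Q^*$ is closed and convex, it also contains every limit point of the interpolation.

2. Let $q\in\mathcal C_{\epsilon_0}$. By Lemma 1(i), (8) and convexity, every bounded complete solution of (5) satisfies the hypothesis of Lemma 2(ii) with $B=\mathcal Y^*$. So $\Lambda(q)\subseteq\mathcal Y^*$. Now (9) and convexity give
$$\operatorname{dist}(q+v,\mathcal Q^*)\le\gamma\operatorname{dist}(q,\mathcal Q^*)\qquad\text{for all }v\in\overline G(q).\tag{10}$$
Each point of a compact invariant subset of $\mathcal C_{\epsilon_0}$ lies on a bounded complete solution of (6) along which (10) holds. Lemma 2(ii) with $B=\mathcal Q^*$ places that point in $\mathcal Q^*$.

3. If $q\in\mathcal Q^*$ and $v\in\overline G(q)$, then $q+v\in\mathcal Q^*$ by (10). Therefore $v|_{\mathcal I}=Q^*_\Omega-q|_{\mathcal I}=\mathcal T_\Omega[q|_{\mathcal I}]-q|_{\mathcal I}$.

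4. Let $\mu$ be a greedy controller of $q\in\mathcal Q^*$. It is kernel-preserving by Lemma 1(i), so its trajectories from $\Omega$ almost surely remain there. On $\Omega$ it satisfies $\min_dQ^*_\Omega(s,\mu(s),d)=V^*_\Omega(s)$. Against any disturbance strategy, the triples $x_t$ along the trajectory therefore obey
$$V^*_\Omega(s_t)\le Q^*_\Omega(x_t)=r(x_t)+\gamma PV^*_\Omega(x_t).$$
Multiplying by $\gamma^t$, taking expectations and summing gives $V^*_\Omega(s_0)\le\mathbb E\sum_t\gamma^tr(x_t)$. Against any kernel-preserving controller, the disturbance that minimizes $Q^*_\Omega(s_t,a_t,\cdot)$ reverses the displayed inequality, and so holds the expected return to at most $V^*_\Omega(s_0)$. ∎
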